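# Near-optimal regret on oblivious streams from $n^{1/2+\delta}$ exact retrainings, for every Littlestone class

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how often an online classifier must call a batch trainer in order to do nearly as well as the best model in hindsight. The trainer returns a model with the fewest errors on any data set it is given, and it is the only access to the model class. The class has Littlestone dimension at most $d$, and the labels are arbitrary. For every $\delta\in(0,1/2]$, we give a randomized learner that predicts with votes of trained models and makes at most $\theta$ calls. On every stream of $n$ examples fixed in advance, its expected regret is at most $2^{O(d^2/\delta^2)}\big(n/\theta^{1-\delta}+\sqrt{n\ln n}\big)$. For fixed $d$ and $\delta$, regret $O(\sqrt{n\ln n})$ therefore takes $n^{1/2+\delta}$ calls, or $n^{3/2+\delta}$ calls against an adaptive adversary. The previous bound was $O(n^{v+1})$ calls for VC dimension $v$, obtained with a weaker oracle and against adaptive adversaries. For fixed $d$ and streams fixed in advance, our tradeoff is optimal up to a factor $n^{o(1)}$. Finally, we show that a learner whose training sets are chosen deterministically needs $n^{d/2-O(\log d)}$ calls for the same regret on some class.

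## 1. Introduction

Dinh *et al.* [1] screen crowdsourced product ideas with an online logistic regression algorithm (OLR). It keeps a pool of at most $\theta$ trained models and consults a randomly drawn member for each idea. When that member errs and the pool is not full, it trains a new one. The regret bound stated in [1] compares OLR with the best member of its own pool. The experiments compare it with batch training, and there OLR is less accurate (0.67 against 0.74). What a user needs to know is thus left open: how many retrainings bring an online learner close to the best batch model?

The motivation of this study is to answer that question for an exact trainer and a general model class. Online classification with vanishing average regret is possible precisely for the classes of finite Littlestone dimension [2, 3]. For such classes, Attias *et al.* [7] obtained regret $\tilde O(\sqrt n)$ with $O(n^{v+1})$ oracle calls, where $v$ is the VC dimension. They proved a lower bound $\Omega(n/\theta)$ for $\theta=o(\sqrt n)$ calls and left the gap open. We show that the exponent of the number of calls need not depend on the class at all. There are three contributions.

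- First, we give a randomized pool algorithm with at most $\theta$ calls to an exact trainer. For Littlestone dimension at most $d$ and any stream fixed in advance, its expected regret is at most $2^{O(d^2/\delta^2)}(n/\theta^{1-\delta}+\sqrt{n\ln n})$ (Theorem 1). This nearly matches the lower bound $\Omega(n/\theta+\sqrt n)$ (Theorem 2).
- Second, for fixed $d$ and $\delta$, we obtain expected regret $O(\sqrt{n\ln n})$ against adaptive adversaries with $O(n^{3/2+\delta})$ calls (Corollary 1).
- Third, we prove that random training sets are essential. With deterministic ones, the same regret requires $n^{d/2-O(\log d)}$ calls in the worst case (Theorem 3).

Section 2 reviews related work and Section 3 presents the algorithm. Section 4 gives the lower bounds, and Section 5 concludes. The proofs are in the Appendix.

## 2. Related work

### 2.1 Online learning with a batch trainer

Assos *et al.* [4] showed that, when some model is always right, a trainer suffices for $2^{O(d)}$ mistakes. Kozachinskiy and Steifer [5] gave a simpler algorithm with an explicit bound. We use this result as a subroutine. Arbitrary labels were handled in [4] through the reduction of Ben-David *et al.* [3], which enumerates the rounds on which the subroutine may err. Attias *et al.* [7] pruned this enumeration to $O(n^v)$ branches, using only an oracle that tests consistency. Our algorithm also explores a tree of corrections, but keeps only a small power of $n$ branches alive. It needs the optimal error counts supplied by an exact trainer, which is the oracle of the lower bound in [7].

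Some exponential dependence on $d$ cannot be avoided with such oracles [6]; see also [8]. Buzaglo and Hazan [9] obtain efficient learners under an i.i.d. assumption on the inputs, which we do not make. Whether randomization helps learners with oracles was asked in [6]. Li [10] gave a separation for thresholds on an unknown order, and Theorem 3 gives one for arbitrary labels and constant dimension.

### 2.2 Small pools of experts

Our voting rule is the specialist method of Freund *et al.* [11]. Asi *et al.* [12] showed that polylogarithmically many experts suffice when all losses are visible. Their central observation is that joining an expert while it is still catching up earns a surplus. We use the same observation to pay for starting a recursive learner. Exponential shifts of scores come from Kalai and Vempala [13], and the bound on the number of near-leaders is the argument of Miller *et al.* [14]. Using a learner on short windows as a baseline for long windows resembles the bootstrapping of Peng and Zhang [15]. Table 1 summarizes the comparison.

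Table 1. Upper bounds for fixed $d$ and $\delta$, with VC dimension $v$ and $0<c<1$

| Work | Oracle returns | Stream | Regret | Calls |
|---|---|---|---|---|
| [4] | a consistent model | adaptive | $\tilde O(\sqrt n)$ | $n^{2^{O(d)}}$ |
| [7] | a consistency bit | adaptive | $\tilde O(\sqrt n)$ | $O(n^{v+1})$ |
| [7] | a consistency bit | adaptive | $\tilde O(n^{1-c/2})$ | $O(n^{1+cv})$ |
| This paper | an error minimizer | adaptive | $O(\sqrt{n\ln n})$ | $O(n^{3/2+\delta})$ |
| This paper | an error minimizer | fixed | $O(n/\theta^{1-\delta}+\sqrt{n\ln n})$ | $\theta$ |

## 3. Online learning from few retrainings

The algorithm combines three steps. A vote over a pool makes the learner nearly as good as each pool member during its stay. A scoring rule selects a few past mistakes, and for each of them a new learner is started on the models that avoid that mistake. Finally, an alarm rule keeps the depth of this recursion small.

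### 3.1 Learning model

**Definition 1 (Stream and regret)**

Let $H$ be a nonempty class of functions $X\to\{0,1\}$. In each of $n$ rounds, the learner sees $x_t$, predicts $\hat y_t$, and then sees $y_t$. Its regret is
$$\sum_{t=1}^n \mathbf 1[\hat y_t\ne y_t]-\min_{h\in H}\sum_{t=1}^n\mathbf 1[h(x_t)\ne y_t].$$
The predictions need not come from a member of $H$. A stream is *fixed* (oblivious) if it does not depend on the learner's random choices.

**Definition 2 (Littlestone dimension)**

For a set $P$ of labeled examples, let $H_P$ be the set of members of $H$ that are right on all of $P$. We write $P+z$ for $P\cup\{z\}$, and $\bar z$ for the example $z$ with its label reversed. A nonempty class has $\mathrm{Ldim}\ge0$. It has $\mathrm{Ldim}(H)\ge k+1$ if, for some $z$, both $H_{\{z\}}$ and $H_{\{\bar z\}}$ have dimension at least $k$. This dimension equals the best deterministic mistake bound on streams that are labeled by a member of $H$ [2].

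**Definition 3 (Trainer)**

A trainer is a fixed map that takes a finite multiset of labeled examples and returns a member of $H$ with the fewest errors on it. Ties may be broken in any way. The learner may evaluate returned models freely and has no other access to $H$.

We use one earlier result.

**Fact 1 ([4], realizable case; see also [5])** *Suppose $\mathrm{Ldim}(H)\le d$, where $d\ge1$. There are an integer $M=2^{O(d)}$ and a deterministic learner that makes at most $M$ mistakes and at most $M$ trainer calls on every sequence labeled by a member of $H$. Its prediction rule is always a weighted majority of models returned earlier.*

We write $e_Q$ for the prediction rule of this learner after it has processed the sequence $Q$.

Table 2. Notation in Section 3

| Notation | Meaning |
|---|---|
| $K,\ R$ | integers chosen in the proof of Theorem 1 |
| $m=K^R,\ \ \Delta=\lceil n/m\rceil$ | number of blocks and rounds per block |
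| $\Lambda=3(R+1)\ln K$ | confidence parameter |
| $\kappa=(\ln K)/(2d)$ | rate of the random shifts |
| $G=\lceil\Lambda e^{\kappa}\rceil$ | limit on active candidates |
| $\alpha=\sqrt{\Lambda/n},\ \ \lambda=\Lambda/\alpha$ | learning rate and price of joining the pool |
| $\rho=(M+1)(5+2\Lambda/\kappa)$ | growth of the regret allowance |
| $A_j=\rho^j(\Lambda\Delta+\lambda)$ | regret allowance at height $j$ |

The stream is padded to $m\Delta$ rounds with void rounds, on which no classifier errs. From now on, *time* $t$ means the end of block $t$.

**Definition 4 (Constrained optimum)**

Let $L(f;s,t)$ be the number of errors of $f$ in blocks $s+1,\dots,t$, and let
$$\mathrm{OPT}_P(s,t)=\min_{h\in H_P}L(h;s,t).$$

One call computes this value. We give the trainer these blocks together with $n+1$ copies of each example of $P$. If the returned model errs on $P$, then $H_P$ is empty. Otherwise it attains the minimum. For $s\le u\le t$,
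$$\mathrm{OPT}_P(s,t)\ge \mathrm{OPT}_P(s,u)+\mathrm{OPT}_P(u,t).\tag{3.1}$$

### 3.2 Voting in the pool

The pool is a list of classifiers, possibly with repetitions. Entries are added and removed between blocks. As in OLR, a new entry has weight 1. Unlike OLR, we update every weight in every round.

---

**Algorithm 1** Vote (one round)

1. Draw an entry $f$ with probability proportional to its weight $w_f$, and predict with it.
2. Observe the label. Let $\ell(f)\in\{0,1\}$ be the error of $f$, and let $\hat\ell$ be the weighted mean error.
3. **FOR** each entry $f$ **DO** $w_f\leftarrow w_f\exp\big(\alpha(\hat\ell-\ell(f))-\alpha^2/8\big)$.

---

### 3.3 Managing the pool

The pool is managed by a tree of *processes*. A process $(P,k,r)$ tries to compete with $H_P$ for at most $K^r$ blocks, on the assumption that $\mathrm{Ldim}(H_P)\le k$. We call $k$ its rank, $r$ its level and $k+r$ its height. It may raise an *alarm*, which certifies that the assumption is false. A process with $k,r\ge1$ works in consecutive *stages*.

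#### 3.3.1 Scoring past mistakes

**Definition 5 (Stage)**

A stage has a constraint set $P$, a rank $k\ge 1$, a level $r\ge1$, a starting time $s$ and a classifier $e$. Put
$$A=A_{k+r-1},\qquad a=2A,\qquad B=a(1+\Lambda/\kappa).$$
Its *review times* are the times $s+jK^{r-1}\le m$ with $0\le j\le K$.

For each block $i$ with $s<i\le\min(s+K^r,m)$, the stage draws a uniformly random round of the block, whose example is denoted by $z_i$. It also draws a shift $Z_i$ with $\Pr(Z_i>x)=e^{-\kappa x/a}$ for $x\ge0$. All draws are fresh and independent. Let $b_i$ be the last review time smaller than $i$.

**Definition 6 (Candidates and scores)**

At a review time $t$, a block $i\in(s,t]$ is a *candidate* if $e$ errs on $z_i$ and $H_{P+z_i}$ is nonempty. Define
$$S_0(t)=L(e;s,t)-B,\qquad S_i(t)=L(e;s,b_i)+\mathrm{OPT}_{P+z_i}(b_i,t)-Z_i .\tag{3.2}$$
Let $F(s)=-B$. For a later review time $t$ with preceding review time $t^-$, let
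$$F(t)=\min\Big\{F(t^-)+\mathrm{OPT}_P(t^-,t)+A,\ \ S_0(t),\ \ \min_{i\text{ candidate}}S_i(t)\Big\}.\tag{3.3}$$
A candidate $i$ is *active* at $t$ if $S_i(t)\le F(t)+a$.

Apart from the shift, $S_i$ is the loss of following $e$ until time $b_i$ and then following the best model of $H_P$ that is right on $z_i$. A model that is much better than $e$ soon supplies such an example.

The first term of (3.3) ensures that the gap $S_i-F$ shrinks by at most $A$ between reviews. A candidate therefore becomes active while it is still more than $A$ behind. If it later takes the lead, the distance it has made up pays for the regret of the process that follows it. The shifts ensure that few candidates are active together.

#### 3.3.2 Alarms and splits

A process has three kinds of children.

- The *helper* $(P,k,r-1)$ covers the period between two reviews.
- A *trial child* $(P+z_i,k-1,r)$ follows an active candidate $i$.
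- A *side child* $(P+\bar z_i,k-1,r)$ is started when the trial child of $i$ raises an alarm.

A trial child assumes that its extra constraint lowers the dimension. If it raises an alarm and the parent's assumption is true, then the opposite constraint must lower the dimension. The parent hands that part of the class to a side child and continues on the rest with a corrected classifier. By Fact 1, this happens at most $M$ times.

---

**Algorithm 2** Start$(P,k,r)$

1. Call the trainer on $P$. **IF** $H_P=\varnothing$ or $r=0$ **THEN** the process stays idle.
2. **ELSE IF** $k=0$ **THEN** add the returned model $e$ to the pool.
3. **ELSE** let $Q$ be the empty sequence and open a stage.

*To open a stage:* set $e\leftarrow e_Q$, add $e$ to the pool, make the draws of Definition 5, and start a helper $(P,k,r-1)$.

---

**Algorithm 3** Update (a process that is not idle, at time $t$)

1. **IF** $k=0$ **THEN** raise an alarm if $\mathrm{OPT}_P(s,t)<L(e;s,t)$, where $s$ is the starting time, and **RETURN**.
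2. Update all children that are not idle.
3. **IF** the helper or a side child raised an alarm **THEN** raise an alarm.
4. **ELSE IF** some trial child raised an alarm **THEN** take one such child, with candidate $i$, and *split*:
   - end the stage, removing $e$ from the pool and stopping the helper and all trial children;
   - start the side child $(P+\bar z_i,k-1,r)$;
   - set $P\leftarrow P+z_i$, append $z_i$ to $Q$, and open a new stage.
5. **ELSE IF** $t$ is a review time of the stage **THEN** compute (3.2) and (3.3), and:
   - **IF** more than $G$ candidates are active **THEN** *halt*: the learner makes no further calls and predicts arbitrarily;
   - stop the trial children of inactive candidates;
   - start a trial child for each active candidate that has none;
   - replace the helper by a new one.

---

A process that is stopped or raises an alarm is deleted, together with its descendants and all their pool entries. The learner starts the root $(\varnothing,d,R)$ at time 0, updates it at times $1,\dots,m-1$, and predicts by Algorithm 1. Every training set consists of past examples. Some are repeated, and some have their labels reversed.

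### 3.4 Regret bound

**Theorem 1** *There is an absolute constant $c$ with the following property. Let $n\ge3$, $d\ge1$ and $\theta\ge1$ be integers, let $0<\delta\le1/2$, and put $C=2^{cd^2/\delta^2}$. There is a randomized learner, depending only on $n,d,\theta,\delta$, that never makes more than $\theta$ trainer calls and satisfies*
$$\mathbb E[\mathrm{Regret}]\le C\left(\frac{n}{\theta^{1-\delta}}+\sqrt{n\ln n}\right)\tag{3.4}$$
*for every class with $\mathrm{Ldim}(H)\le d$, every trainer for it, and every fixed stream of length $n$.*

An *adaptive adversary* chooses $(x_t,y_t)$ after seeing all earlier rounds, including the calls and their answers. It does not see the random choices made in round $t$. The class and the trainer are fixed beforehand, as in [7].

**Corollary 1** *With $n,d,\delta,C$ and $H$ as in Theorem 1, expected regret at most $2C\sqrt{n\ln n}$ is attainable with $\lceil n^{1/2+\delta}\rceil$ calls on fixed streams, and with $n\lceil n^{1/2+\delta}\rceil$ calls against adaptive adversaries.*

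Both proofs are given in the Appendix.

## 4. Limits on the number of retrainings

In this section $X=[0,1]$. The learner may train on arbitrary labeled points and may inspect returned models completely.

### 4.1 Arbitrary learners

The next bound is essentially that of [7], together with the classical $\sqrt n$ bound. We include a short proof because we need it for fixed streams.

**Theorem 2** *For every learner making at most $\theta\ge1$ calls, there are a class of Littlestone dimension at most 1, a trainer and a fixed stream on which the expected regret is $\Omega(n/\theta+\sqrt n)$.*

Suppose $d=o(\sqrt{\ln n})$, and take $\delta=(d^2/\ln n)^{1/3}$ in Theorem 1. Together, the two theorems show that the optimal regret with $\theta$ calls, over classes of dimension at most $d$ and fixed streams, is
$$\left(\frac n\theta+\sqrt n\right)n^{o(1)}.\tag{4.1}$$

### 4.2 Deterministic training sets

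A learner *trains deterministically* if its calls are determined by the data seen so far and by earlier answers. Its predictions may still be random.

**Theorem 3** *Let $k\ge2$ be an integer and $n'=\lceil n/2\rceil$. Consider any learner that trains deterministically and makes at most $\theta$ calls. There are a class of Littlestone dimension at most $k+2\log_2k+2$, a trainer and a fixed stream on which its expected regret is at least*
$$\tfrac12\left\lfloor n'\big((\theta+1)n'\big)^{-1/k}\right\rfloor .\tag{4.2}$$

For fixed $k$, regret $O(\sqrt{n\ln n})$ thus requires $\theta\ge n^{k/2-1-o(1)}$. In terms of a large fixed dimension $d$, this is $n^{d/2-O(\log d)}$ calls. Random training sets reduce the number to $n^{1/2+\delta}$.

## 5. Conclusions and future work

This paper determined, up to a factor $n^{o(1)}$, how regret depends on the number of exact retrainings for classes of fixed Littlestone dimension and streams fixed in advance. The dimension affects the constant but not the exponent, provided that the training sets are randomized. The design keeps the main elements of OLR: a bounded pool, a random weighted vote, and new models prompted by the mistakes of old ones.

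The result has clear limits. The trainer must minimize classification errors exactly, which gradient descent on the logistic loss does not do. Linear classifiers have finite Littlestone dimension on finite-precision features, but not on arbitrary real ones. The constant $C$ is too large for us to claim practical performance, and we report no experiments.

Further work should address approximate trainers and the optimal number of calls against adaptive adversaries. It also remains open whether the factors $\theta^\delta$ and $\sqrt{\ln n}$ can be removed from (3.4), and whether $2^{O(d^2)}$ can be reduced to $2^{O(d)}$.

## Appendix

### Proof of Theorem 1

We may assume $\theta\le n$. A larger budget can be replaced by $n$, because $n^\delta\le\sqrt n$. Choose
$$R=\lceil6/\delta\rceil,\qquad K=\lfloor\theta^{1/(R+3)}\rfloor,\qquad U=2^{d+R+1}(G+M)^d .$$
Since $\ln K\le4dK^{1/(4d)}$, we have $G\le13d(R+1)K^{3/(4d)}$. Recall that $M=2^{O(d)}$. Hence there is $K_0=2^{O(d(d+R))}$ such that $K\ge K_0$ implies
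$$K\ge3,\qquad U\le K,\qquad (G+2)(R+1)(M+1)\le K.\tag{A.1}$$
If $K<K_0$, then $\theta\le2^{O(d^2/\delta^2)}$. The right side of (3.4) is then at least $n$, and a learner without calls suffices. We therefore assume (A.1).

**Lemma 1** *If a process started as $(P,k,r)$ raises an alarm, then $\mathrm{Ldim}(H_P)>k$. In particular, the root never does. Every process splits at most $M$ times.*

*Proof.* We use induction on $k+r$. If $k=0$, an alarm shows that $H_P$ contains two different functions.

Let $k\ge1$. Every later constraint set $P'$ of the process satisfies $H_{P'}\subseteq H_P$. If a helper raises an alarm, then $\mathrm{Ldim}(H_{P'})>k$ by induction. If a side child $(P'+\bar z,k-1,r)$ raises an alarm, then the trial child $(P'+z,k-1,r)$ did so earlier. Both of their classes have dimension at least $k$, so $\mathrm{Ldim}(H_{P'})\ge k+1$.

The sequence $Q$ is contained in the current constraint set, whose class is nonempty. So $Q$ is labeled by a member of $H$. Each of its examples is a mistake of the learner of Fact 1 after the preceding ones. Hence $|Q|\le M$. ∎

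**Lemma 2** *The learner makes at most $\theta$ calls. It opens at most $K^{R+2}$ stages and creates at most $K^{R+2}$ pool entries.*

*Proof.* A process has at most one helper and at most $G+M$ children of lower rank. A path from the root lowers the level at most $R$ times and the rank at most $d$ times. Thus at most $U$ processes exist during any block.

Call the start of a process, or the opening of a stage by a split, an *opening*. An opening costs at most $M+1$ calls and creates at most one stage and one pool entry. Starting a child causes at most $R+1$ openings, counting its chain of helpers. In one update, a process either starts at most $G+1$ children, or opens one stage and starts two children. The total number of openings is therefore at most
$$W=mU(G+2)(R+1)\le K^{R+2}/(M+1).$$

A review at level $r$ takes at most $K^r+1$ calls and follows $K^{r-1}$ completed blocks of the stage. This is at most $2K$ calls per block. A process of rank 0 makes one call per block. The total number of calls is at most
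$$2KmU+(M+1)W\le3K^{R+2}\le\theta.\qquad∎$$

Define the *cost* of an interval by
$$\mathrm{cost}(s,t)=\sum_{\text{rounds in blocks }s+1,\dots,t}\big(\hat\ell-\alpha/8\big).$$
It is additive over adjacent intervals.

**Lemma 3** *If $f$ is added to the pool at time $s$ and stays through block $t$, then $\mathrm{cost}(s,t)\le L(f;s,t)+\lambda$.*

*Proof.* By Hoeffding's lemma, the weighted mean of $\exp(\alpha(\hat\ell-\ell(f)))$ is at most $e^{\alpha^2/8}$. So Algorithm 1 does not increase the total weight. Each new entry adds 1, and hence no weight exceeds $K^{R+2}\le e^\Lambda$. The weight of $f$ after block $t$ is $\exp\big(\alpha(\mathrm{cost}(s,t)-L(f;s,t))\big)$. Taking logarithms proves the claim. ∎

We next describe the events on which the analysis fails. The quantities in Definition 6 depend only on the stream, the parameters of the stage and its own draws. We regard them as defined at all review times, even if the stage ends earlier.

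For each review time $t>s$, fix a model $h_t$ attaining $\mathrm{OPT}_P(s,t)$, chosen independently of the draws. Call a round *$t$-useful* if $h_t$ is right on it and $e$ is wrong. The stage is *bad* if one of the following holds.

1. Some shift satisfies $Z_i\ge a\Lambda/\kappa$.
2. For some review time $t$ and some $u\le t$, blocks $s+1,\dots,u$ contain more than $\Lambda\Delta$ rounds that are $t$-useful, but none of these rounds is sampled.
3. At some review time, more than $G$ candidates are active.

**Lemma 4** *With probability at least $1-1/m$, no stage opened by the learner is bad.*

*Proof.* Condition on all draws made before a given stage is opened. This fixes its parameters. The stream is fixed, and the draws of the stage are fresh.

Event 1 has probability at most $me^{-\Lambda}$.

For event 2, fix $t$. It suffices to consider the smallest $u$ for which the count exceeds $\Lambda\Delta$. If block $i$ contains $c_i$ useful rounds, the probability of missing them all is $\prod_{s<i\le u}(1-c_i/\Delta)\le e^{-\Lambda}$.

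For event 3, fix $t$ and condition on the sampled rounds. The candidates are then fixed, and $S_i(t)=\sigma_i-Z_i$ for constants $\sigma_i$. Suppose there are more than $G$ candidates. Condition further on the set $I$ of the $G$ candidates with the smallest scores, and on all other candidates' scores. Let $\sigma$ be the smallest of those other scores.

The shifts $Z_i$ with $i\in I$ are now independent, and each is conditioned on $Z_i>\sigma_i-\sigma$. By memorylessness, each difference $\sigma-S_i(t)$ stochastically dominates an unconditioned shift. If more than $G$ candidates are active, then $\sigma\le F(t)+a\le S_i(t)+a$ for all $i\in I$. This has probability at most
$$(1-e^{-\kappa})^G\le\exp(-Ge^{-\kappa})\le e^{-\Lambda}.$$

There are at most $K$ review times after $s$. So the stage is bad with conditional probability at most $(m+2K)e^{-\Lambda}\le3me^{-\Lambda}$. List the stages in order of opening. By Lemma 2, the union bound gives $3K^{2R+2}e^{-\Lambda}\le K^{-R}$. ∎

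If no stage is bad, the learner never halts.

**Lemma 5** *Suppose no stage is bad. Let a process be started as $(P,k,r)$ at time $s$, with $H_P\neq\varnothing$, and let it run through block $t$. Then*
$$\mathrm{cost}(s,t)\le\mathrm{OPT}_P(s,t)+A_{k+r}.\tag{A.2}$$

*Proof.* We use induction on $k+r$, and may assume $t>s$.

A process of level $r$ runs for at most $K^r$ blocks. Indeed, helpers are replaced at every review, and other children are deleted no later than their parent. If $r=0$, the cost is therefore at most $\Delta\le A_0$.

If $k=0$ and $r\ge1$, no alarm was raised at time $t-1$. Hence $L(e;s,t)\le\mathrm{OPT}_P(s,t)+\Delta$, and Lemma 3 gives (A.2).

Now let $k,r\ge1$. All children satisfy (A.2) with allowance $A=A_{k+r-1}$. In Steps 1–3 we consider a single stage, and $P$ and $s$ denote its own constraint set and starting time.

*Step 1. For every review time $t$ through which the stage runs,*
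$$\mathrm{cost}(s,t)\le F(t)+B+\lambda.\tag{A.3}$$

This is clear for $t=s$. For later $t$ we use induction on $t$ and consider the term that attains the minimum in (3.3).

If it is the first term, apply (A.3) at $t^-$ and (A.2) to the helper started at $t^-$. If it is $S_0(t)$, Lemma 3 gives $\mathrm{cost}(s,t)\le L(e;s,t)+\lambda=F(t)+B+\lambda$.

Otherwise $F(t)=S_i(t)$ for a candidate $i$. For review times $u\in[b_i,t]$, put $D(u)=S_i(u)-F(u)$, where (3.2) is also used at $u=b_i$. Then $D(t)=0$. Since event 1 does not occur,
$$D(b_i)\ge S_i(b_i)-S_0(b_i)=B-Z_i>a .$$
For consecutive review times $u^-<u$ in $[b_i,t]$, (3.1) and (3.3) give
$$S_i(u)-S_i(u^-)\ge\mathrm{OPT}_{P+z_i}(u^-,u)\ge\mathrm{OPT}_P(u^-,u)\ge F(u)-F(u^-)-A .$$
Thus $D$ falls by at most $A$ from one review to the next.

Let $u$ be the earliest review time such that $D\le a$ at all review times in $[u,t]$. Then $u>b_i$ and $D(u^-)>a$. Hence $D(u)>a-A=A$, and in particular $u<t$.

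Candidate $i$ became active at time $u$ and stayed active. Its trial child was therefore started at $u$. That child ran through block $t$, because an earlier alarm would have ended the stage. By (A.2) for the child and by (3.1),
$$\begin{aligned}\mathrm{cost}(u,t)&\le\mathrm{OPT}_{P+z_i}(u,t)+A\le S_i(t)-S_i(u)+A\\&=F(t)-F(u)-D(u)+A\le F(t)-F(u).\end{aligned}$$
Adding (A.3) at time $u$ proves (A.3) at time $t$.

*Step 2. For every review time $t$,*
$$F(t)\le\mathrm{OPT}_P(s,t)+\Lambda\Delta.\tag{A.4}$$

This is clear for $t=s$. For $t>s$ we use that event 2 does not occur. If no $t$-useful round is sampled in blocks $s+1,\dots,t$, then
$$F(t)\le L(e;s,t)\le L(h_t;s,t)+\Lambda\Delta .$$
Otherwise let $i$ be the first block whose sample is $t$-useful. Then $i$ is a candidate and $h_t\in H_{P+z_i}$. Blocks $s+1,\dots,b_i$ contain at most $\Lambda\Delta$ useful rounds. Hence
$$F(t)\le S_i(t)\le L(e;s,b_i)+L(h_t;b_i,t)\le L(h_t;s,t)+\Lambda\Delta .$$

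*Step 3. For every time $t$ through which the stage runs,*
$$\mathrm{cost}(s,t)\le\mathrm{OPT}_P(s,t)+(4+2\Lambda/\kappa)A.\tag{A.5}$$

Let $u\le t$ be the last review time. Apply (A.3) and (A.4) on $(s,u]$. If $u<t$, apply (A.2) to the helper on $(u,t]$. By (3.1), the excess over $\mathrm{OPT}_P(s,t)$ is at most $\Lambda\Delta+\lambda+B+A$. Since $\Lambda\Delta+\lambda\le A$ and $B=(2+2\Lambda/\kappa)A$, this proves (A.5).

*Step 4. Combining the stages.*

Return to the whole process, with its original $P$ and $s$. Let the stages opened before time $t$ start at $s=u_0<\dots<u_p$, with constraint sets $P=P_0\subseteq\dots\subseteq P_p$. By Lemma 1, $p\le M$.

Let $h$ attain $\mathrm{OPT}_P(s,t)$, and let $j$ be the last index with $h\in H_{P_j}$. On each of the stages $0,\dots,j$, (A.5) bounds the cost by the loss of $h$ plus $(4+2\Lambda/\kappa)A$.

If $j<p$, then $h$ errs on the example $z$ added at time $u_{j+1}$, so $h\in H_{P_j+\bar z}$. The side child started at that time ran through block $t$, since an earlier alarm would have ended the process. Hence $\mathrm{cost}(u_{j+1},t)\le L(h;u_{j+1},t)+A$.

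In both cases the total excess over $L(h;s,t)$ is at most
$$(M+1)(4+2\Lambda/\kappa)A+A\le\rho A=A_{k+r}.\qquad∎$$

We now finish the proof. By Lemma 1, the root runs through block $m$ unless the learner halts. The draws in Algorithm 1 do not affect the weights or the processes. So, given the draws of the stages, the expected number of mistakes is the sum of the values $\hat\ell$.

Apply Lemma 5 to the root when no stage is bad, and bound the regret by $n$ otherwise. Since $m\le n$, we have $m\Delta\le2n$. Lemma 4 then gives
$$\mathbb E[\mathrm{Regret}]\le\rho^{d+R}\left(\frac{2\Lambda n}{m}+\sqrt{\Lambda n}\right)+\frac{\sqrt{\Lambda n}}4+\frac nm .$$
The ratio $\Lambda/\kappa=6d(R+1)$ does not depend on $n$ or $\theta$, so $\rho^{d+R}=2^{O(d^2/\delta^2)}$. Moreover,
$$m\ge2^{-R}\theta^{1-\delta/2},\qquad \Lambda\le3\ln\theta\le\min\{3\ln n,\ (6/\delta)\theta^{\delta/2}\}.$$
Substituting these estimates proves (3.4). ∎

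### Proof of Corollary 1

Take $\theta=\lceil n^{1/2+\delta}\rceil$. Since $(1/2+\delta)(1-\delta)\ge1/2$, we have $n/\theta^{1-\delta}\le\sqrt n$. This proves the first claim.

For the second claim we use the standard resampling argument (see [16, Section 4.1]). In each round $t$, run a fresh copy of the learner on the first $t-1$ examples and use its prediction for $x_t$. This takes at most $n\theta$ calls in total.

Given the past and the adversary's current choice, the probability of a mistake is a fixed function $q_t$ of the first $t$ examples. It is the error probability of the original learner in round $t$ on any fixed stream with that prefix. By the first claim, $\sum_tq_t$ exceeds the loss of the best model by at most $2C\sqrt{n\ln n}$ on every stream. This includes the stream produced by the adversary. Taking expectations completes the proof. ∎

### Proof of Theorem 2

In this proof and the next, we may assume that every call is made in some round $t$, after $x_t$ is shown and before the prediction.

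Let the labels be independent fair bits. For the class of the two constant functions, the expected regret is at least $\sqrt{n/8}$ by Khintchine's inequality. This also covers the case $n<2\theta$.

Otherwise, divide the first $2\theta g$ rounds into $2\theta$ slots of $g=\lfloor n/(2\theta)\rfloor$ rounds each. Draw the points $x_t$ independently and uniformly from $[0,1]$, and draw a slot $J$ uniformly. Let $h$ be the indicator of the points of slot $J$ with label 1, and let $H=\{0,h\}$. The trainer returns the zero function unless $h$ is strictly better.

Consider a reference run in which every answer is the zero function. It is independent of $J$ and makes calls in at most $\theta$ slots. Almost surely, no call contains a future point of the stream. So the true run agrees with the reference run until its first call in or after slot $J$. Hence it makes a call in slot $J$ with probability at most $1/2$.

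Before such a call, and in every round outside slot $J$, the current label is independent of what the learner knows. Its expected loss is therefore at least $n/2-g/4$. The expected loss of $h$ is $n/2-g/2$. So some realization of the class and the stream gives expected regret at least $g/4\ge n/(16\theta)$. ∎

### Proof of Theorem 3

Put $N=\theta+1$ and $q=\lfloor n'(Nn')^{-1/k}\rfloor$. There is an $N\times n'$ binary matrix $V$ with $q$ ones in each row and no $k\times k$ submatrix of ones. Indeed, if the rows are independent and uniform, the expected number of such submatrices is at most
$$\binom Nk\binom{n'}k\Big(\frac q{n'}\Big)^{k^2}<1 .$$

Fix a label sequence $y$. We construct the class, the trainer and the points by simulating the learner. Each row $i$ starts *alive*, with the function $g_i=0$. Round $t$ proceeds as follows.

1. Choose, by a fixed rule, a point $x_t$ that has appeared in no earlier round or call.
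2. A repeated call receives its earlier answer. For a new call, consider all stored functions, and the two functions $g_i$ and $g_i+\mathbf 1_{\{x_t\}}$ for each alive row $i$. Return one with the fewest errors, breaking ties by a fixed rule. If it comes from an alive row, store both functions of that row and declare the row dead.
3. If $y_t$ is the $j$-th label equal to 1 and $j\le n'$, set $g_i(x_t)=V_{ij}$ for every alive row $i$.

Let $H$ consist of the stored functions and the final functions of the surviving rows. At least one row survives, because $N>\theta$.

Every answer belongs to $H$. Later points of the stream do not occur in a given call. So, on the points of that call, every member of $H$ agrees with one of the functions considered in step 2. Every answer is therefore optimal in $H$, and the answers extend to a trainer. Since the learner trains deterministically, its run on this fixed instance is the simulated one.

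To bound the dimension, consider a learner that predicts 1 only on points already seen with label 1, until it has made $k+1$ mistakes. It then knows $k+1$ distinct positive points. Apart from at most one point, the support of a function in $H$ corresponds to ones in its row of $V$. The row of any consistent function thus contains $k$ of the $k+1$ known points. Each set of $k$ points lies in at most $k-1$ rows, and each row gives at most two functions. Fewer than $2k^2$ functions remain, and majority voting over them makes at most $1+2\log_2k$ further mistakes. Hence $\mathrm{Ldim}(H)\le k+2\log_2k+2$.

Finally, let $y$ be uniformly random. Everything the learner sees before predicting $y_t$ is determined by $y_1,\dots,y_{t-1}$. Its expected loss is therefore $n/2$, the same as that of the zero function. A surviving function never errs more often than the zero function. It makes $q$ fewer errors whenever at least $n'$ labels equal 1, which has probability at least $1/2$. The expected regret, averaged over $y$, is thus at least $q/2$, and some fixed $y$ gives (4.2). ∎
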